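# Enforcing Gu–Nemhauser–Savelsbergh Lifted Cover Inequalities over All Covers in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence-independent lifting turns a minimal cover of a knapsack constraint into a strong cut by a closed formula, but choosing a cover whose cut is violated is NP-hard. We show that this choice can be bypassed. Given a 0-1 knapsack constraint and a point, our algorithm either returns a valid inequality that the point violates, or certifies that the point satisfies the Gu–Nemhauser–Savelsbergh (GNS) lifting of every minimal cover. The algorithm is deterministic, exact, and polynomial in the binary input length. The inequality it returns need not be a lifted cover inequality.

Gu et al. also proposed a wider family of lifting functions for covers that meet a weight condition. We determine which of these functions are valid for all such covers. On those covers, the algorithm simultaneously handles all such functions that are piecewise linear with breakpoints and values on a grid of width $1/q$, in time polynomial in $q$. Time polynomial in $\log q$ is impossible unless P = NP. We also prove a conjecture of Prasad, Vitercik, Balcan, and Sandholm on the hardness of finding covers that meet their facet conditions.

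## 1 Introduction

Lifted cover inequalities are standard cutting planes for binary integer programs. Each is derived from a single constraint, that is, from a set
$$P=\Big\{x\in\{0,1\}^n:\sum_{j=1}^n a_jx_j\le b\Big\}$$
with integers $0<a_j\le b$ and $n\ge2$. A *minimal cover* is an inclusion-minimal set $C$ of items whose total weight exceeds $b$. A *lifting* of $C$ is a valid inequality
$$\sum_{j\in C}x_j+\sum_{j\notin C}g_jx_j\le |C|-1. \tag{1}$$
Sequence-independent lifting reads every coefficient from one function, $g_j=g(a_j)$. This is fast, but it leaves two decisions to the solver: which cover to lift, and which function to use. The first decision is NP-hard. For the second, Prasad, Vitercik, Balcan, and Sandholm [21] showed that two natural functions give incomparable cuts. They lift a pool of cheaply generated covers and keep the violated cuts.

We ask whether an efficient algorithm can obtain the strength of all these choices at once. Say that an algorithm *enforces* a family of valid inequalities if, given $P$ and a rational point $x^*$, it does one of the following:

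- it returns an inequality that is valid for $P$ and violated by $x^*$;
- it correctly reports that $x^*$ satisfies every inequality in the family.

The returned inequality may lie outside the family.

### 1.1 Preliminaries on sequence-independent lifting

We use the notation of [14, 21]. Label the cover $C=\{1,\dots,t\}$ so that $a_1\ge\dots\ge a_t$. Put $\mu_h=a_1+\dots+a_h$ and $\lambda=\mu_t-b$. Minimality gives $0<\lambda\le a_t$. Balas's lifting function [1] is
$$f(z)=\min\{h\ge0: z\le\mu_{h+1}-\lambda\}.$$
For $1\le h<t$, let
$$\rho_h=(a_{h+1}-a_1+\lambda)^+,\qquad S_h=(\mu_h-\lambda,\ \mu_h-\lambda+\rho_h].$$
Let $F_h$ consist of the remaining weights $z>0$ with $f(z)=h$. Given $w:(0,1)\to[0,1]$, set $w(0)=0$ and define
$$g_w(z)=\begin{cases}h-w\big((\mu_h-\lambda+\rho_h-z)/\rho_1\big)& z\in S_h,\\ h& z\in F_h.\end{cases}$$
We have rescaled the argument of $w$ by $\rho_1$. The convention $w(0)=0$ can only strengthen the cuts of [14, 21].

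The choice $w(y)=y$ is *GNS lifting*, which is valid for every minimal cover [14]. Gu et al. further claimed that, when $\mu_1-\lambda\ge\rho_1$, any nondecreasing $w$ with $w(y)+w(1-y)=1$ may be used. Prasad et al. [21] refuted this claim and proved it for linear $w$. The choice $w\equiv1/2$ is their *piecewise-constant (PC) lifting*.

### 1.2 Our contributions

In Section 2 we determine which $w$ give valid cuts for all covers with $\mu_1-\lambda\ge\rho_1$. Among the functions proposed by Gu et al., they are exactly the subadditive ones.

In Section 3 we prove the main result, Theorem 3.1: *the GNS liftings of all minimal covers can be enforced in polynomial time.* For covers with $\mu_1-\lambda\ge\rho_1$, the same algorithm handles every valid nondecreasing piecewise-linear $w$ whose breakpoints and values lie on a grid of width $1/q$. There are exponentially many such functions in $q$, and they may have jumps and many slopes. The running time is polynomial in $q$.

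It follows that, for a binary program with any number of knapsack rows, one can compute polynomially many cuts whose LP bound is at least as strong as that of all these liftings together. The method also applies to superadditive cuts on a bounded grid with arbitrary complementation of variables (Theorem 3.7).

Cuts with small integer coefficients are the easier case, and a subroutine handles them. The main difficulty is that GNS coefficients have denominator $\rho_1$, which can be exponentially large, and that all breakpoints of $g_w$ move with the unknown cover. We construct polynomially many branching trees, each of exponential size. For each lifted cut, one of these trees has at most $n^2$ nodes whose relaxation fails to imply the cut. Carathéodory's theorem lets us reach those nodes without knowing the cover.

Section 4 gives the limits. Unless P = NP, an efficient algorithm must be allowed to return cuts outside the family, and its dependence on $q$ cannot be polynomial in $\log q$. We also prove the NP-hardness conjecture of [21].

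Our polynomials have high degree, and we make no claim of practical speed.

### 1.3 Related work

Sequence-independent lifting is due to Wolsey [22] and Gu et al. [14]. Separation is NP-hard for cover inequalities [18], lifted cover inequalities [13], and several related classes [8]. Pseudo-polynomial exact separation methods appear in [5, 17], and Hojny and Roy [16] treat knapsacks with few distinct weights. For min-knapsack there are approximate separation algorithms [6, 9] and extended formulations of quasi-polynomial size [3, 10]. We know of no earlier polynomial-time method that attains the exact strength of all GNS cuts.

Several of our tools are classical. Subadditivity and symmetry are the conditions of Gomory and Johnson [11]. Identity (2) below follows the mixed-integer rounding view of cover cuts [19]. We separate over the leaves of a growing tree, as in disjunctive programming [2] and the cutting plane tree algorithm of Chen, Küçükyavuz, and Sen [7]. The subroutine in Appendix A combines the perceptron argument [20], facial reduction [4], and modular fingerprinting. As in [6], we run the ellipsoid method with an oracle that may accept points outside the target set.

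## 2 Lifting functions: validity and structure

Call $w$ *admissible* if $\sum_i w(y_i)\ge1$ for every finite list of rationals $y_i\in(0,1)$ with $\sum_i y_i\ge1$.

Call $w$ *$q$-regular* if it is nondecreasing, it is affine on each interval $(l/q,(l+1)/q)$, and its values and one-sided limits at the points $l/q$ are multiples of $1/q$. The GNS and PC functions are admissible. The first is $q$-regular for every $q$, and the second for even $q$.

**Proposition 2.1.** *Lifting by $g_w$ is valid for every knapsack and every minimal cover with $\mu_1-\lambda\ge\rho_1$ if and only if $w$ is admissible. If $w$ is nondecreasing and $w(y)+w(1-y)=1$ on $(0,1)$, then $w$ is admissible if and only if $w(y+y')\le w(y)+w(y')$ for all positive rationals with $y+y'<1$.*

**Example 2.2.** The function $w(y)=\min\{2/3,\max\{1/3,y\}\}$ is admissible and 3-regular. Take a cover with weights $24,24,24$, capacity $60$, and further weights $23,20,16,13$. The lifting coefficients are $(\frac{11}{12},\frac23,\frac13,\frac1{12})$ for GNS, $(\frac12,\frac12,\frac12,\frac12)$ for PC, and $(\frac23,\frac23,\frac13,\frac13)$ for $w$. No convex combination of the first two vectors dominates the third.

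We first rewrite the cut. If $\rho_1=0$, every $g_w$ equals $f$ and gives the GNS cut. So fix a minimal cover with $\rho_1>0$, and put
$$\rho=\rho_1,\qquad A=a_2,\qquad u=a_1-\lambda=A-\rho,\qquad B=\{2,\dots,t\}.$$
Let $d_\ell=A-a_{\ell+1}$. Since $a_t\ge\lambda$, we have $0=d_1\le\dots\le d_{t-1}\le u$. Put
$$\Delta_h=d_1+\dots+d_h,\qquad M_h=a_2+\dots+a_{h+1}=hA-\Delta_h.$$
Then $\mu_{h+1}-\lambda=u+M_h$ and $b=u+M_{t-1}$.

For $j\notin B$, including $j=1$, define
$$h_j=f(a_j),\qquad D_j=(M_{h_j}-a_j)^+,\qquad E_j=(a_j-M_{h_j})^+.$$
For $j\in B$, set $D_j=E_j=0$. If $h_j\ge1$ then $a_j>u+M_{h_j-1}$, so $0\le D_j<\rho$ for all $j$. Each $j\notin B$ has coefficient $h_j-w(D_j/\rho)$ in (1). This includes item 1, for which $h_1=1$ and $D_1=0$. The cut is therefore
$$\sum_j w(D_j/\rho)\,x_j\ \ge\ k(x),\qquad\text{where}\quad k(x)=\sum_{j\notin B}h_jx_j-\sum_{i\in B}(1-x_i).$$

Write $\kappa(x)=b-a\cdot x$ for the knapsack slack. For $1\le\ell\le t-2$, define
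$$G_\ell(x)=\sum_{i=\ell+2}^t(1-x_i)-\sum_{j\notin B}(h_j-\ell)^+x_j,$$
and let
$$G=\sum_\ell(d_{\ell+1}-d_\ell)G_\ell=\sum_{i\in B}d_{i-1}(1-x_i)-\sum_{j\notin B}\Delta_{h_j}x_j.$$
Substitute $a_i=A-d_{i-1}$ for $i\in B$ and $a_j=h_jA-\Delta_{h_j}-D_j+E_j$ for $j\notin B$. This gives $\kappa=u-Ak-G+D\cdot x-E\cdot x$.

We treat two settings together. For GNS lifting of an arbitrary minimal cover, let $\gamma=1$. For admissible $w$ and $u\ge\rho$, let $\gamma=2$. In both settings $A-\gamma\rho\ge0$, and
$$\kappa':=D\cdot x-\rho\big(1+\gamma(k-1)\big)=\kappa+E\cdot x+G+(A-\gamma\rho)(k-1). \tag{2}$$
Moreover, for integers $k\ge1$ and rationals $y_i\in[0,1)$,
$$\sum_i y_i\ge1+\gamma(k-1)\quad\Longrightarrow\quad\sum_iw(y_i)\ge k. \tag{3}$$
This is immediate for GNS. For $\gamma=2$, greedily form $k$ disjoint groups, each with sum in $[1,2)$, and apply admissibility to each group.

**Lemma 2.3.** *Let $z\in P$ and $Q=\{j\notin B:z_j=1,\ h_j\ge1\}$.*

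*(a) $G_\ell(z)\ge0$ for all $\ell$. If $k(z)\ge1$, then $|Q|\ge k(z)+1$ and $\kappa'(z)\ge E\cdot z+G(z)\ge0$.*

*(b) Suppose $1\le h<t$ and $h\ge h_j$ for all $j\in Q$. If $i\in B$ and $z_i=0$, then $G(z)\ge d_{i-1}-d_h$.*

*(c) If $k(z)\ge1$ and $|Q|\ge3$, then $\kappa'(z)\ge d_h$ for $h=\max_{j\in Q}h_j$.*

*Proof.* Let $m$ be the number of $i\in B$ with $z_i=0$. Write $k=k(z)=\sum_Qh_j-m$.

(a) If $Q=\emptyset$, then $k\le0$ and $G_\ell(z)\ge0$. Otherwise, feasibility gives
$$u+\sum_QM_{h_j-1}<\sum_Qa_j\le u+M_m.$$
The sequence $M_h$ is increasing and subadditive, so $m>\sum_Q(h_j-1)$. This says $k\le|Q|-1$.

If no $j\in Q$ has $h_j>\ell$, then $G_\ell(z)\ge0$ is clear. If some $j\in Q$ does, then
$$G_\ell(z)\ge m-\ell-\sum_Q(h_j-\ell)^+=\sum_Q\min(h_j,\ell)-k-\ell\ge|Q|-1-k\ge0. \tag{4}$$
The bound on $\kappa'$ now follows from (2).

(b) We have $G_\ell(z)\ge1$ for $h\le\ell\le i-2$.

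(c) If $|Q|\ge k+2$, then (4) gives $G_\ell(z)\ge1$ for all $\ell<h$, so $G(z)\ge d_h$. Otherwise $k=|Q|-1\ge2$. For $\gamma=1$, (2) then gives $\kappa'(z)\ge u\ge d_h$. For $\gamma=2$ this case cannot occur, because $|Q|\rho>D\cdot z\ge(2k-1)\rho$ would give $|Q|\ge2k\ge k+2$. ∎

*Proof of Proposition 2.1.* Let $w$ be admissible. The cut holds trivially when $k(z)\le0$. When $k(z)\ge1$, it follows from $\kappa'(z)\ge0$ and (3).

Conversely, let $y_1,\dots,y_t\in(0,1)$ have common denominator $\rho$ and sum at least 1. Take a cover of $t$ items of weight $2\rho$, capacity $(2t-1)\rho$, and further items of weights $(2-y_i)\rho$. Here $\mu_1-\lambda=\rho_1=\rho$. The further items fit together, so validity gives $t-\sum_iw(y_i)\le t-1$.

Now let $w$ be nondecreasing and symmetric. Admissibility for the list $y,\ y',\ 1-y-y'$ is subadditivity. In the other direction, scale a list down so that its sum is 1, merge all entries but one by subadditivity, and apply symmetry. ∎

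## 3 Enforcing the liftings of all covers

Let $\mathcal F_q$ consist of the following inequalities:

- the GNS lifting of every minimal cover;
- the $g_w$-lifting of every minimal cover with $\mu_1-\lambda\ge\rho_1$, for every admissible $q$-regular $w$.

Every linear lifting of [21] is a convex combination of GNS and PC lifting, so $\mathcal F_2$ already implies all of them.

**Theorem 3.1.** *There is a deterministic algorithm that enforces $\mathcal F_q$ in time polynomial in $q$ and the binary encoding length of $(a,b,x^*)$. The length of a returned inequality is bounded by a polynomial in $q$ and the length of $(a,b)$ alone.*

**Corollary 3.2.** *Consider a binary linear program with rational data and any number of knapsack rows. In time polynomial in $q$ and the input length, one can compute valid cuts whose LP bound is at least as strong as the bound obtained by adding $\mathcal F_q$ for every knapsack row.*

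The corollary is proved in Appendix B. At any node of a branch-and-cut tree, the computed cuts thus prune the node by bound or infeasibility whenever the full family would.

### 3.1 The algorithm

**Trees.** Fix rationals $0<\rho\le A$ and consider the grid
$$\Lambda=\{\beta A-\beta'\rho/q:\ \beta\in\{0,\dots,n\},\ \beta'\in\{0,\dots,q\}\}.$$
Using a grid point nearest to $a_i$, write
$$a_i=\beta_iA-\beta_i'\rho/q+r_i,\qquad \delta_i=|r_i|.$$
All ties in this construction are broken by fixed orders on the indices.

Sort the items by nondecreasing weight. For each item $j^\circ$ there is a *root*, which fixes $x_{j^\circ}=1$ and fixes all later items to 0. One further root fixes every variable to 0. These $n+1$ roots partition $P$. A node with a free variable has two children, obtained by branching on the free variable with the largest $\delta_i$. We refer to the whole structure as the tree of $(A,\rho)$.

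**Pieces.** At a node, let $\bar\delta$ be the largest $\delta_i$ of a free variable. For free $i$, let $\beta''_i=\lfloor 8nq\,r_i/\bar\delta\rfloor$, or $\beta''_i=0$ if $\bar\delta=0$. Partition the points $z\in P$ at the node by the values of
$$\sum\beta_iz_i,\qquad\sum\beta_i'z_i,\qquad\sum\beta_i''z_i,$$
where the sums run over the free variables. The nonempty classes are the *pieces* of the node. There are polynomially many, and dynamic programming lists them. By construction,
$$|\kappa(z)-\kappa(z')|\le\bar\delta/(8q)\quad\text{whenever $z,z'$ lie in the same piece.} \tag{5}$$

**Polynomially many trees suffice.** Fix $A$. The tree and its pieces depend on $\rho$ only through the signs of the expressions
$$c\,(a_i-\beta A+\beta'\rho/q)+\tilde c\,(a_j-\tilde\beta A+\tilde\beta'\rho/q).$$
Here $c,\tilde c$ are integers of absolute value at most $8nq$, and the grid indices range as in $\Lambda$. These are polynomially many affine functions of $\rho$. Their zeros divide $(0,A]$ into polynomially many points and intervals. We choose one rational $\rho$ from each, for every $A\in\{a_1,\dots,a_n\}$. The resulting *candidate trees* include the tree of $(a_2,\rho_1)$ for every minimal cover with $\rho_1>0$.

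**The relaxation of a piece.** Put $L=16n^2q^2$ and $H=6nL^4$. Identify an affine function $\pi_0+\sum_j\pi_jx_j$ with the linear function $\sum_{j=0}^n\pi_jy_j$ on $\mathbb R^{n+1}$. We use three definitions for a piece $Y$.

- An affine function is *small for $Y$* if it is nonnegative on $Y$ and $\pi_1,\dots,\pi_n$ are integers of absolute value at most $H$.
- A vector $y\in\mathbb R^{n+1}$ is *acceptable for $Y$* if $\kappa(y)\ge0$ and $\phi(y)\ge0$ for every $\phi$ that is small for $Y$.
- The piece $Y$ *implies* $\phi$ if $\phi(y)\ge0$ for every acceptable $y$.

The equations defining $Y$ are small with either sign, so they hold at acceptable vectors. In particular, we may substitute the fixed variables when showing that $Y$ implies a function.

**Lemma 3.3.** *Given $x^*$ and polynomially many pieces $Y_i$ whose union is $P$, one can in polynomial time do one of the following:*

*(a) find a valid inequality violated by $x^*$, of polynomial length independent of $x^*$;*

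*(b) write $(1,x^*)=\sum_iy^i$, where $y^i$ is acceptable for $Y_i$ and at most $n+1$ of the $y^i$ are nonzero.*

The proof is in Appendix A.

> **Algorithm 1.** For each candidate tree, start with its roots as the leaves and repeat the following $n^2+1$ times.
>
> 1. Apply Lemma 3.3 to all pieces of all current leaves.
> 2. In outcome (a), return the inequality and stop.
> 3. In outcome (b), branch at every leaf that has a free variable and a piece with $y^i\ne0$.
>
> If no inequality is ever returned, report that $x^*$ satisfies $\mathcal F_q$.

Each round adds at most $n+1$ leaves, so the running time is polynomial. It remains to show that the final report is correct.

### 3.2 What a piece implies

Multiplying $a,b,A,\rho$ by a common positive factor changes neither the pieces nor the cuts. For the analysis, we scale so that $\rho=q$. Write $\langle y\rangle$ for the distance from $y$ to the nearest integer.

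Call an affine function *simple* if its coefficients, including the constant, are integers whose absolute values sum to at most $L$. A simple function need not be nonnegative on a piece.

**Lemma 3.4 (rounding).** *Let $Y$ be a piece and $0<\xi\le1$. Let $\phi=\sum_i\theta_i\chi_i$ be a nonnegative combination of at most $L$ simple functions. Suppose that:*

*(a) for each $z\in Y$, either $\phi(z)\ge\xi$ or all $\chi_i(z)\ge0$;*

*(b) the coefficient in $\phi$ of each free variable is within $L\xi$ of an integer in $[-L,L]$.*

*Then $Y$ implies $\phi$.*

*Proof.* Substitute the fixed variables, and let $N=\lceil L^2/\xi\rceil\le2L^2/\xi$. Round each $N\theta_i$ at random to an adjacent integer $N_i\ge0$, preserving its mean. Then $N\phi$ is the expectation of $R=\sum_iN_i\chi_i$. It suffices to show that $Y$ implies every outcome $R$.

The coefficients of $R-N\phi$ have total absolute value at most $L^2\le N\xi$. So (a) gives $R\ge0$ on $Y$. By (b), the linear part of $R$ is $NT+T'$ for integer vectors with $\|T\|_\infty\le L$ and $\|T'\|_1\le M:=3nL^3$.

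If $N\le M$, then $R$ is small. Otherwise, choose $\bar z\in Y$ minimizing $T\cdot z$ and, subject to that, $T'\cdot z$. This point also minimizes $(MT+T')\cdot z$ over $Y$. Hence
$$R(x)=R(\bar z)+(N-M)\,T\cdot(x-\bar z)+(MT+T')\cdot(x-\bar z)$$
is a nonnegative combination of small functions. ∎

To prove a cut at different points, we will need different multiples of the knapsack constraint. A *multiplier system* for an affine function $s$ expresses $s-\alpha\kappa$, for each $\alpha\in\{0,\dots,q\}$, as a nonnegative combination of at most $L-2$ simple functions. We say that $\alpha$ *fits* $z$ if all simple functions listed for $\alpha$ are nonnegative at $z$. We require that some $\alpha$ fits each $z\in P$.

The next lemma applies when all nearly tight points of a piece use the same multiplier.

**Lemma 3.5.** *Let $s$ have a multiplier system, and let $Y$ be a piece. Let $\delta>0$ satisfy $\delta\ge\delta_i$ for all free $i$, and let $\sigma\in\{0,\dots,q\}$. Suppose that:*

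*(a) $s(z)\ge\delta/2$ whenever some $\alpha\ne\sigma$ fits $z\in Y$;*

*(b) the coefficient in $s$ of each free variable lies in $[-L,L]$ and is within $2q\delta$ of an integer;*

*(c) $\sigma=0$ or $\delta\le1$.*

*Then $Y$ implies $s$.*

*Proof.* Let $\eta=\delta/(8q)$.

*Case 1: $\sigma=0$, or $\kappa\ge\eta$ throughout $Y$.* Suppose some $\alpha\ge1$ fits $z\in Y$. If $\alpha\ne\sigma$, then $s(z)\ge\delta/2$. If $\alpha=\sigma$, then $s(z)\ge\kappa(z)\ge\eta$. Thus, for each $z\in Y$, either $0$ fits $z$ or $s(z)\ge\eta$. Apply Lemma 3.4 to the expression for $\alpha=0$, with $\xi=\min(1,\eta)$.

*Case 2: otherwise.* Now $\delta\le1$, and (5) gives $\kappa\le2\eta$ throughout $Y$. Let $\chi=\sum\beta_ix_i-v$ and $\chi'=\sum\beta_i'x_i-v'$, with sums over the free variables and constants chosen so that both functions vanish on $Y$. Put
$$\phi=s-\sigma(\kappa+A\chi-\chi').$$
In $\kappa+A\chi-\chi'$, a free variable $x_i$ has coefficient $-r_i$. So its coefficient in $\phi$ is within $3q\delta$ of an integer in $[-L,L]$.

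The function $\phi$ is a nonnegative combination of $-\chi$, $\chi'$, and the simple functions listed for $\sigma$. If $\sigma$ fits $z\in Y$, all of these are nonnegative at $z$. Otherwise
$$\phi(z)\ge\delta/2-2q\eta=\delta/4.$$
Lemma 3.4 with $\xi=\delta/4$ shows that $Y$ implies $\phi$. Acceptable vectors satisfy $\kappa\ge0$ and $\chi=\chi'=0$, so $Y$ implies $s$. ∎

Multiplier systems come from linear programming duality. A *cell* is either a single integer or the open interval between two consecutive integers. Suppose $\psi_j$ is integer valued at integers, and on each open cell is affine with integer coefficients and slope in $[0,q]$.

Given a rational $D_j$, let $I_j$ be its cell. Let $\sigma_j$ be the slope of $\psi_j$ on $I_j$, with $\sigma_j=0$ if $I_j$ is a point. Define
$$c_j^\alpha=\inf_{y\in I_j}\big(\psi_j(y)-\alpha y\big),\qquad e_j^\alpha=\psi_j(D_j)-\alpha D_j-c_j^\alpha.$$
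The infimum is the limit at an endpoint of the cell. Hence, for integer $\alpha$,
$$c_j^\alpha\in\mathbb Z,\qquad e_j^\alpha\ge|\sigma_j-\alpha|\,\langle D_j\rangle,\qquad\langle\psi_j(D_j)\rangle\le q\langle D_j\rangle. \tag{6}$$

**Lemma 3.6.** *Let $J$ be a finite index set with $\sum_JD_j\ge N$. Suppose $\sum_J\psi_j(y_j)\ge N'$ for all rational $y_j\in I_j$ with $\sum_Jy_j\ge N$, where $N,N'$ are integers. Then some $\alpha\in\{0,\dots,q\}$ satisfies $\sum_Jc_j^\alpha+\alpha N\ge N'$.*

*Proof.* Extend each $\psi_j$ affinely from $I_j$ to its closure. Minimize $\sum_J\psi_j(y_j)$ over these closures, subject to $\sum_Jy_j\ge N$. Let $y$ be a rational optimum. For rational $\varepsilon\in(0,1)$, the point $(1-\varepsilon)y+\varepsilon D$ is feasible and lies in the original cells. So the optimal value is at least $N'$.

By duality, this value equals $\max_{\alpha\ge0}\big(\sum_Jc_j^\alpha+\alpha N\big)$. The function being maximized is concave and piecewise linear, with breakpoints among the $\sigma_j$. Its maximum is therefore attained at $0$ or at some $\sigma_j$. ∎

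### 3.3 Proof of Theorem 3.1

Suppose $x^*$ violates a cut in $\mathcal F_q$. We show that Algorithm 1 returns an inequality.

If $\rho_1=0$, the cut has integer coefficients at most $n$. Every piece implies it, so outcome (b) of Lemma 3.3 is impossible.

Now let $\rho_1>0$. Use the notation of Section 2, scaled so that $\rho=q$, and consider the candidate tree of $(A,\rho)$. With $\omega_j=q\,w(D_j/q)$, the cut reads
$$s(x):=\sum_j\omega_jx_j-q\,k(x)\ge0.$$

**Step 1: a multiplier system.** Take $\psi_j(y)=q\,w(y/q)$ on $[0,q)$. Since $w$ is $q$-regular, (6) applies. Define
$$T_\alpha(x)=\sum_jc_j^\alpha x_j-qk+\alpha q\big(1+\gamma(k-1)\big).$$
Then
$$s=\alpha\kappa'+T_\alpha+\sum_je_j^\alpha x_j. \tag{7}$$
For $\alpha=0$, this is a nonnegative combination of $T_0$ and the $x_j$. For $\alpha\ge1$, (2) shows that $s-\alpha\kappa$ is a nonnegative combination of $T_\alpha$, the $x_j$, the $G_\ell$, and $k-1$. All these functions are simple, because $|c_j^\alpha|\le q^2$ and $h_j<n$.

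By Lemma 2.3(a), $\alpha$ fits $z\in P$ exactly when $T_\alpha(z)\ge0$ and either $\alpha=0$ or $k(z)\ge1$. In that case every term of (7) is nonnegative at $z$.

If $k(z)\le0$, then $0$ fits $z$, since $c_j^0\ge0$. If $k(z)\ge1$, apply Lemma 3.6 with
$$J=\{j:z_j=1\},\qquad N=q\big(1+\gamma(k(z)-1)\big),\qquad N'=qk(z).$$
Its hypotheses are $\kappa'(z)\ge0$ and (3), and it yields a fitting $\alpha$. So $s$ has a multiplier system.

**Step 2: nodes that disagree with $B$.** Say that a node *agrees with $B$* if every variable fixed by branching has value 1 when it lies in $B$ and value 0 otherwise. The variables fixed by the root are unrestricted.

*Claim. Every piece $Y$ of a node that does not agree with $B$ implies $s$.*

Let $j$ be a branching variable that disagrees, and put $\delta=\delta_j$. By the branching rule, $\delta_i\le\delta$ for all free $i$. Let $j^\circ$ be the item of the node's root, and put
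$$h^\circ=\max\{1,f(a_{j^\circ})\},\qquad d^\circ=d_{h^\circ}.$$

Consider an item $i\notin B$ that the root does not fix to 0. Then $h_i\le h^\circ$, so $\Delta_{h_i}\le nd^\circ$. Also
$$a_i+\Delta_{h_i}=h_iA-D_i+E_i.$$
Since $q=\rho\le A$, the grid points in $[h_iA-q,\,h_iA]$ are exactly $h_iA-l$ for $l=0,\dots,q$. Distance to the grid is 1-Lipschitz, so
$$|\langle D_i\rangle-\delta_i|\le nd^\circ\ \text{ if }D_i>0,\qquad E_i\ge\delta_i-nd^\circ\ \text{ if }D_i=0. \tag{8}$$
By (6) and (8), the coefficient in $s$ of each free variable is within $q(\delta+nd^\circ)$ of an integer. Its absolute value is at most $qn$.

*Case 1: $\delta>2nd^\circ$.* There are three ways for $j$ to disagree.

- Suppose $j\in B$ is fixed to 0. Since $A\in\Lambda$, we have $d_{j-1}=A-a_j\ge\delta$. Lemma 2.3(b) gives $G\ge\delta-d^\circ\ge\delta/2$ on $Y$.
- Suppose $j\notin B$ is fixed to 1 and $D_j=0$. Then (8) gives $E\cdot z\ge\delta/2$ on $Y$.
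- Suppose $j\notin B$ is fixed to 1 and $D_j>0$. Then (8) gives $\langle D_j\rangle\ge\delta/2$, and hence $\delta\le1$.

In the first two situations, take $\sigma=0$. If $\alpha\ge1$ fits $z$, then $s(z)\ge\kappa'(z)\ge\delta/2$ by Lemma 2.3(a). In the third, take $\sigma=\sigma_j$. If $\alpha\ne\sigma$ fits $z$, then $s(z)\ge e_j^\alpha\ge\delta/2$ by (6). In each situation Lemma 3.5 applies.

*Case 2: $\delta\le2nd^\circ$.* The coefficients of the free variables are within $3nqd^\circ$ of integers. If $d^\circ=0$, then $s$ is small after the fixed variables are substituted.

So assume $d^\circ>0$. Then $h^\circ\ge2$, and therefore $j^\circ\notin B$. For $U\in(0,1)$, let
$$s_U(x)=\lceil\omega_{j^\circ}-U\rceil x_{j^\circ}+\sum_{i\ne j^\circ}\lfloor\omega_i+U\rfloor x_i-qk(x).$$
The identity $s=\int_0^1s_U\,dU$ expresses $s$ as a convex combination of at most $n+1$ simple functions. Fix $z\in Y$, and let $Q$ be as in Lemma 2.3. Note that $j^\circ\in Q$ and $h^\circ=\max_Qh_i$.

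- Suppose $0$ fits $z$. Each rounded value of $\omega_i$ is at least $\lfloor\omega_i\rfloor\ge c_i^0$. So $s_U(z)\ge T_0(z)\ge0$ for every $U$.
- Suppose some $\alpha\ge1$ fits $z$ and $|Q|\ge3$. Lemma 2.3(c) gives $s(z)\ge\kappa'(z)\ge d^\circ$.
- Suppose some $\alpha\ge1$ fits $z$ and $|Q|\le2$. Lemma 2.3(a) gives $k(z)=1$ and $Q=\{j^\circ,i\}$ for some $i$. Then
$$s_U(z)>\omega_{j^\circ}+\omega_i-1-q=s(z)-1\ge-1.$$
Since $s_U(z)$ is an integer, it is nonnegative.

Lemma 3.4 with $\xi=\min(1,d^\circ)$ completes the proof of the claim.

**Step 3: counting rounds.** Consider a round on this tree that ends in outcome (b). Since $s(x^*)<0$, some $y^i$ has $s(y^i)<0$, so the piece $Y_i$ does not imply $s$. By the claim, its leaf agrees with $B$. The leaf also has a free variable, since otherwise $s$ would be a nonnegative constant after substitution.

The algorithm branches at this leaf, and it never becomes a leaf again. Below each root, the nodes that agree with $B$ form a single path. So at most $n^2$ nodes agree with $B$ and have a free variable. One of the $n^2+1$ rounds must therefore return an inequality. The bound on its length comes from Lemma 3.3. ∎

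### 3.4 Superadditive cuts with complemented variables

The same trees handle cuts that do not start from a cover. Let $\Psi:\mathbb R\to\mathbb R$ be nondecreasing and superadditive, with $\Psi(0)=0$ and $|\Psi(y)|\le q(|y|+1)$. Assume that $\Psi$ is integer valued at integers, and on each open cell is affine with integer coefficients and slope at most $q$. For $B\subseteq\{1,\dots,n\}$ and rational $\tau\ge\max_ja_j/q$, the inequality
$$\sum_{j\notin B}\Psi\Big(\frac{a_j}\tau\Big)x_j+\sum_{j\in B}\Psi\Big(\!-\frac{a_j}\tau\Big)(1-x_j)\le\Psi\Big(\frac{b-\sum_{j\in B}a_j}\tau\Big) \tag{9}$$
is valid for $P$.

**Theorem 3.7.** *The family of all inequalities (9), over all such $\Psi$, $B$, and $\tau$, can be enforced in time polynomial in $q$ and the input length.*

*Proof.* We may assume $\sum_ja_j>b$, since otherwise the bounds $0\le x\le1$ describe $\operatorname{conv}(P)$. Run Algorithm 1 on the trees with $A=\rho>0$. The sign argument of Section 3.1 again leaves polynomially many trees.

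Fix a cut (9), take $A=\rho=q\tau$, and scale so that $\tau=1$. Then $\delta_j=\langle a_j\rangle$. Define
$$(\bar x_j,D_j)=\begin{cases}(x_j,\,-a_j)&j\notin B,\\(1-x_j,\,a_j)&j\in B,\end{cases}\qquad(\bar x_0,D_0)=\Big(1,\ b-\sum_{j\in B}a_j\Big).$$
Let $\psi_0=\Psi$, and let $\psi_j(y)=-\Psi(-y)$ for $j\ge1$. Then $\kappa=\sum_{j\ge0}D_j\bar x_j$, and the slack of (9) is
$$s=\sum_{j\ge0}\psi_j(D_j)\bar x_j=\alpha\kappa+\sum_{j\ge0}c_j^\alpha\bar x_j+\sum_{j\ge0}e_j^\alpha\bar x_j.$$
The function $\sum_jc_j^\alpha\bar x_j$ is simple, because $|D_0|\le nq$ and $|D_j|\le q$ for $j\ge1$. For $z\in P$, superadditivity and monotonicity give the hypothesis of Lemma 3.6 with $J=\{j:\bar z_j=1\}$ and $N=N'=0$. So $s$ has a multiplier system.

At a node that disagrees with $B$ on a branching variable $j$, we have $\bar x_j=1$. If $\delta_j=0$, then $s$ is small after substitution. Otherwise (6) verifies the hypotheses of Lemma 3.5 with $\delta=\delta_j$ and $\sigma=\sigma_j$. Step 3 of Section 3.3 finishes the proof. ∎

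## 4 Hardness results

*Remark.* Finding a violated member of $\mathcal F_q$ itself is NP-hard for every $q$. Following a reduction in [8], take an instance of cover separation, which is NP-hard [18]. Add an item of weight $2\sum_ja_j$ with $x^*$-value 1, and increase the capacity by the same amount. The minimal covers are now the old minimal covers together with the new item, and $f$ vanishes on all old weights. So the members of $\mathcal F_q$ are exactly the unlifted minimal cover inequalities.

Next we show that the dependence on $q$ cannot be removed.

**Theorem 4.1.** *Unless P = NP, no algorithm enforces $\mathcal F_q$ in time polynomial in the input length and $\log q$.*

*Proof.* The reduction is in the spirit of the hardness of validity testing [15]. Take an instance of Exact Cover by 3-Sets, with ground set $\{0,\dots,3t-1\}$, $t\ge2$, and triples $X_j$. Put
$$D_j=(t+1)^{3t}+\sum_{e\in X_j}(t+1)^e,\qquad\rho=t(t+1)^{3t}+\sum_{e=0}^{3t-1}(t+1)^e.$$
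A multiset of the $D_j$ with sum $\rho$ has at most $t$ members, so no carries occur in base $t+1$. Such multisets are therefore precisely the exact covers.

Form a knapsack with a set $C$ of $t$ items of weight $2\rho$, one item of weight $2\rho-D_j$ for each triple, and capacity $(2t-1)\rho$. Then $C$ is a minimal cover with $\mu_1-\lambda=\rho_1=\rho$. Let $q=\rho(\rho+1)$ and
$$c(x)=\sum_{i\in C}x_i+\sum_{j\notin C}\Big(1-\frac{D_j}{\rho+1}\Big)x_j.$$

If an exact cover exists, its items form a point of $P$ with $c=t-1+1/(\rho+1)$.

Suppose none exists. Let $Z(y)$ be the least sum of a multiset of the $D_j$ that is at least $\rho y$, and put $w(y)=\min\{1,Z(y)/(\rho+1)\}$. This function is $q$-regular. If $\sum_iy_i\ge1$, then $\sum_iZ(y_i)$ is a multiset sum of at least $\rho$, and hence of at least $\rho+1$. So $w$ is admissible. Since $w(D_j/\rho)=D_j/(\rho+1)$, the inequality $c(x)\le t-1$ belongs to $\mathcal F_q$.

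Run the central-cut ellipsoid method [12, Theorem 3.2.1]. Accept a point if it satisfies $c(x)\ge t-1+1/(2\rho+2)$ and the supposed algorithm returns no cut for it. Without an exact cover, no point is accepted. With an exact cover, the part of the full-dimensional polytope $\operatorname{conv}(P)$ above this threshold has volume at least $2^{-\mathrm{poly}}$ and is never cut off. Some point is then accepted within polynomially many steps. This decides the instance. ∎

Prasad et al. [21, Theorem 2.8] show that PC lifting gives a facet when a minimal cover satisfies the following conditions:

1. $\mu_1-\lambda\ge\rho_1>0$, and at least three items outside $C$ have weight in $S_1$.
2. If $j\notin C$ and $a_j\in S_h$, then $\rho_h>\rho_1/2$ and $a_j\le\mu_h-\lambda+\rho_h-\rho_1/2$.
3. If $j\notin C$ and $a_j\in F_h$, then $a_j\ge\mu_h$.

They conjecture that finding such a cover is NP-hard.

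**Proposition 4.2.** *It is NP-complete to decide whether a knapsack has a minimal cover satisfying conditions 1–3.*

*Proof.* Membership in NP is clear. Take a Subset Sum instance with positive integers $v_i$ and target $V\ge1$, and let $A=4\sum_iv_i+4$. Use small items of weights $2v_i$, five large items of weights $A,A,A-1,A-1,A-1$, and capacity $2A+2V-2$.

Suppose $\sum_Iv_i=V$. Then $I$ and the two items of weight $A$ form a minimal cover with $\lambda=\rho_1=2$. The other three large items lie at the midpoint of $S_1=(A-2,A]$, and all remaining items lie in $F_0$. So conditions 1–3 hold.

Conversely, let a minimal cover satisfy the conditions. Every cover contains at least two large items, so $a_2\ge A-1$. Since $(\mu_1-\lambda)+\rho_1=a_2$, condition 1 gives $\mu_1-\lambda\ge(A-1)/2$. Thus $S_1$ contains no small weight, and exactly three large items lie outside the cover, all with weight in $S_1$.

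By condition 2, these three items are lighter than $a_2$. Hence $a_1=a_2=A$ and $\rho_1=\lambda$. The inequalities $A-\lambda<A-1\le A-\lambda/2$ force $\lambda=2$. The small items of the cover therefore solve the Subset Sum instance. ∎

## 5 Conclusions and future research

Although it is NP-hard to choose a cover with a violated GNS lifting, the combined LP strength of all GNS liftings can be obtained in polynomial time. On covers with $\mu_1-\lambda\ge\rho_1$, the same holds for all admissible $q$-regular lifting functions together, in time polynomial in $q$.

Three questions remain open. First, is there a practical version of Algorithm 1? Its branching rule is cheap, and most of its cost lies in Lemma 3.3. Second, if the breakpoints of $w$ are multiples of $1/q$ but its values are unrestricted, is time polynomial in $q$ still possible? Third, whenever some GNS cut is violated, can a violated facet be found in polynomial time?

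## Appendix A. Proof of Lemma 3.3

Write $d=n+1$ and $\hat z=(1,z)$. Norms are Euclidean unless marked otherwise. We first treat a single piece.

**Lemma A.1.** *Given a piece $Y$ and $y\in\mathbb Q^d$, one can in polynomial time either certify that all functions small for $Y$ are nonnegative at $y$, or find a function that is nonnegative on $Y$ and negative at $y$. Its length has a polynomial bound independent of $y$.*

*Proof.* Lower the constant of a small function until its minimum on $Y$ is zero. This writes it as a nonnegative multiple of the constant function 1, plus an integer vector of norm at most $R=2nH$ that is nonnegative on $Y$.

Call $\pi\in\mathbb Z^d$ a *violator* if $\|\pi\|\le R$, $\pi\cdot\hat z\ge0$ for all $z\in Y$, and $\pi\cdot y<0$. It suffices to find a separating function or to show that no violator exists.

We maintain a subspace $V$ that is spanned by vectors $\hat z$ and is orthogonal to every violator. Initially $V=\{0\}$. Let $\Pi$ be the orthogonal projection onto $V^\perp$. If $\Pi y=0$, no violator exists. Otherwise put $v=-\Pi y/\|\Pi y\|_\infty$. Then $1\le\|v\|\le\sqrt d$, and $\pi\cdot v>0$ for every violator.

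Start with $p=0$ and repeat the following $N=81R^2d^5$ times. Here $c=\lfloor p\rfloor$, taken coordinatewise.

1. If $c\cdot v\le0$, add $v$ to $p$.
2. Otherwise, if some $z\in Y$ has $\hat z\notin V$ and $c\cdot\hat z\le d$, add $\Pi\hat z$ to $p$.
3. Otherwise, return $\Pi c$.

*A returned vector is correct.* We have $\Pi c\cdot y<0$ because $c\cdot v>0$. If $\hat z\in V$, then $\Pi c\cdot\hat z=0$. For any other $z\in Y$, the fact that $p\in V^\perp$ gives
$$\Pi c\cdot\hat z=p\cdot\hat z-(p-c)\cdot\Pi\hat z\ge c\cdot\hat z-d>0.$$

*Otherwise $V$ grows.* Each added vector has squared norm at most $d$, and its inner product with the current $p$ is at most $2d$. So $\|p\|\le\sqrt{5dN}\le N/2$ throughout. If step 2 is used $N'$ times, then $N-N'\le\|p\|+N'\sqrt d$. This gives $N'\ge N/(4d)$.

By Carathéodory's theorem, we can rewrite the sum of the $N'$ chosen vectors $\hat z$ as $\sum_{i\le d}\theta_i\hat z^i$, using at most $d$ of them and $\theta_i\ge0$. The first coordinate shows that $\sum_i\theta_i=N'$. So the largest multiplier, say $\theta_1$, satisfies
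$$\theta_1\ge N/(4d^2)>R\sqrt{5dN}.$$
For any violator $\pi$,
$$0\le\theta_1\,\pi\cdot\hat z^1\le\pi\cdot p\le R\sqrt{5dN}<\theta_1.$$
The integer $\pi\cdot\hat z^1$ must therefore be zero. We add $\hat z^1$ to $V$ and restart. There are at most $d$ restarts.

*The search in step 2 is polynomial.* By Cramer's rule, $V^\perp$ has an integer basis with entries of absolute value at most $d!$. We have $\hat z\notin V$ exactly when $e\cdot\hat z\ne0$ for some basis vector $e$. Since $|e\cdot\hat z|<2^{d^2}$, this holds exactly when $e\cdot\hat z$ is nonzero modulo one of the first $d^2$ primes.

For each basis vector and each such prime, run a dynamic program over the items. Its state records $c\cdot\hat z$, the three sums defining $Y$, and the residue of $e\cdot\hat z$. For each state it stores a minimum-weight solution that respects the fixed variables. There are polynomially many states. Comparing the stored weights with $b$ completes the search.

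Finally, $c$ is a polynomially bounded integer vector, and $\Pi$ is determined by at most $d$ binary vectors. This bounds the length of $\Pi c$. ∎

We use the ellipsoid method in the following form.

**Lemma A.2.** *Suppose an oracle either accepts a rational query point or returns a violated linear inequality of encoding length at most $\varphi$. In oracle time polynomial in $\varphi$ and the dimension, one can find an accepted point or an infeasible list of returned inequalities.*

*Proof.* Suppose a polyhedron is described by inequalities of length at most $\varphi$ and is given by a strong separation oracle. By [12, Theorem 6.4.1], its nonemptiness can be decided in oracle-polynomial time. Run that algorithm with our oracle, and stop at the first acceptance. If there is none, all answers are consistent both with the empty polyhedron and with the polyhedron defined by the returned inequalities. The algorithm gives the same correct answer for both, so the latter is empty. ∎

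*Proof of Lemma 3.3.* Apply Lemma A.2 in the variables $(y^i)_i$. The oracle checks $\sum_iy^i=(1,x^*)$ and $\kappa(y^i)\ge0$, and applies Lemma A.1 to each pair $(Y_i,y^i)$.

Suppose a point is accepted. The vectors acceptable for a piece form a cone. So the conic version of Carathéodory's theorem lets us rescale the $y^i$, keeping their sum, so that at most $d$ are nonzero. This is outcome (b).

Otherwise, let $\Gamma_i$ consist of $\kappa$ and the functions returned for $Y_i$. Then $(1,x^*)$ is not in the sum of the cones $\{y:\phi(y)\ge0\text{ for all }\phi\in\Gamma_i\}$. By Farkas's lemma, some $\pi\in\bigcap_i\operatorname{cone}(\Gamma_i)$ has $\pi\cdot(1,x^*)<0$. Such a $\pi$ is nonnegative on every piece, and hence on $P$.

To find one, take a basic optimal solution of the linear program that minimizes $\pi\cdot(1,x^*)$ subject to $\pi\in\operatorname{cone}(\Gamma_i)$ for all $i$ and $\|\pi\|_\infty\le1$. Apart from sign constraints, this program has $O(d)$ rows per piece. The lengths of the entries in these rows are bounded independently of $x^*$, so the same holds for $\pi$. This is outcome (a). ∎

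## Appendix B. Proof of Corollary 3.2

Write the LP relaxation as $\max\{c\cdot x:x\in K\}$ with $K\subseteq[0,1]^n$. Let $z_{\mathcal F}$ be its value after adding $\mathcal F_q$ for every knapsack row.

For a rational threshold $\zeta$, apply Lemma A.2 with an oracle that checks $x\in K$ and $c\cdot x\ge\zeta$, and runs Algorithm 1 on every knapsack row. Theorem 3.1 supplies the required length bound. An accepted point shows that $z_{\mathcal F}\ge\zeta$. Otherwise, the collected cuts exclude all points of $K$ with $c\cdot x\ge\zeta$.

First test $\zeta=-\|c\|_1$. If no point is accepted, the cuts make the LP infeasible and we are done. Otherwise, bisect $[-\|c\|_1,\|c\|_1+1]$ and keep all cuts found. Let $z'$ be the LP value with these cuts, and let $[\zeta_-,\zeta_+]$ be the final interval. Then $z_{\mathcal F}\ge\zeta_-$ and $z'<\zeta_+$.

If $z'=-\infty$, we are done. Otherwise $z'$ and $z_{\mathcal F}$ are rationals with denominators at most $2^p$, where $p$ is a polynomial that does not depend on the number of bisection steps. After polynomially many steps, $\zeta_+-\zeta_-<2^{-2p}$, and this forces $z'\le z_{\mathcal F}$. ∎
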